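# Fluid Antennas Meet Vector Balancing: Limits of Port Selection in Over-the-Air Federated Learning with Truncated Channel Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the FAir-FL scheme of Park and Seo, each device selects a fluid antenna port for every OFDM symbol, and the mean squared gradient norm after $T$ rounds is bounded by $O(T^{-1/2})$. This paper determines how far that rate can be improved by changing only the port selection rule. We consider one local step, equal device weights, a constant learning rate, a fixed truncation threshold, and Rayleigh fading that is independent across devices, subcarriers and symbols.

Without mini-batch and receiver noise, we find the minimax rate. In the channel model of FAir-FL, with $M$ devices, $F$ subcarriers and $2\le U\le e^{cF}$ ports, it has order $(F/(M\ln U))^{1/3}T^{-2/3}$ for large $T$. Local counters attain it, and knowledge of all data and future channels does not improve it. Memoryless rules remain at $(MT)^{-1/2}$.

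Port selection can also cancel both kinds of noise, provided that the gradient entries are bounded and nondegenerate and devices can evaluate their full local gradients. The rate is then $O((\ln T/T)^{2/3})$, which is optimal up to the logarithm. Without nondegeneracy, receiver noise holds every causal rule to $T^{-1/2}$ in the worst case.

## I. Introduction

Federated learning (FL) lets devices train a common model without pooling their data, and over-the-air computation lets a server receive the sum of their updates directly. Under fading, a standard precoder is truncated channel inversion [2], which inverts the strong subcarriers and leaves the weak ones silent. Each device thus loses a different random set of coordinates. When local data differ, these erasures disturb the model even at a stationary point.

Park and Seo [1] give each device a fluid antenna. Their scheme, FAir-FL, selects either the port that is cheapest to invert or the port with the most active subcarriers, and a hybrid rule switches between the two. They give an $O(T^{-1/2})$ convergence bound.

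One port must serve all $F$ subcarriers, so selection changes the active fraction by only $O(\sqrt{\ln U/F})$ on average. One might expect a better rule to gain little. However, random erasures accumulate like $\sqrt t$, whereas a consistently directed correction accumulates like $t$. We show that this changes the convergence exponent, already with two ports, and we find where the improvement ends.

### A. Related Works

**Fluid Antennas in Wireless FL** Besides [1], the works [3]–[5] relate antenna positioning to convergence through the aggregation error or the participation in each round. To our knowledge, no earlier work gives a convergence lower bound over all port rules, or improves the exponent by port selection.

**Memory and Balancing** The closest learning result is AirFL-Mem [6]. It adds erased entries to later transmissions, which makes the truncation term quadratic in the learning rate. It needs no ports, but it changes the transmitted signal and its power, and its overall bound is $O(T^{-1/2})$. Our rules leave the precoder and the server unchanged.

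Several ideas below are borrowed. The hyperbolic cosine potential comes from online vector balancing [7], [8], and the resulting rule resembles max-weight scheduling [9]. Balancing is known to accelerate optimization when applied to the order of samples [10] or to client participation [11]. Our noise cancellation uses modular sums over the air, as in computation coding [12].

### B. Contribution and Organization

Within the model of Section II, we prove the following.

- A rule based on local counters, which never looks at the data, makes the truncation term quadratic in the learning rate (Theorem 1).
- Without noise, the better of this rule and a fixed port is minimax optimal up to constants, under any port correlation. The constants are uniform in the antenna for $U\le e^{cF}$, where memoryless rules gain at most a constant factor over a fixed port (Theorem 2).
- With bounded, nondegenerate gradient entries and access to full local gradients, a local rule attains $O((\ln T/T)^{2/3})$ at every fixed signal-to-noise ratio (Theorem 3).
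- In that class no rule beats $T^{-2/3}$, and the rules of [1] cannot beat $T^{-1/2}$. Nondegeneracy cannot be dropped (Theorem 4).

Section II gives the model, Section III states the results, and Section IV concludes. The appendices contain the proofs, which do not rely on the analysis in [1].

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\odot$ is the entrywise product, and $\mathbf 1$ is the all-ones vector. A bar denotes the average over devices. Positive constants $c,C$ depend only on the threshold $\tau$. Positive constants $c',C'$ may depend on all system and problem parameters, but not on $T$, the learning rate or the rule.

## II. Preliminaries

### A. Theoretical Background

We use four standard facts. Throughout, $\epsilon_i$ are independent uniform signs.

*1) Symmetrization and contraction* [13, Lemmas 26.2 and 26.9]: For i.i.d. $\omega_1,\dots,\omega_F$ and a finite family of bounded real functions $X_\pi$,

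$$\mathbb E\max_\pi\sum_f\big(\mathbb E|X_\pi(\omega_f)|-|X_\pi(\omega_f)|\big)\le 2\,\mathbb E\max_\pi\sum_f\epsilon_fX_\pi(\omega_f).\tag{1}$$

*2) Khintchine's inequality:* $\mathbb E|\sum_i\epsilon_ix_i|\ge\|x\|/\sqrt2$.

*3) Paley–Zygmund inequality:* For $Z\ge0$, $\Pr[Z\ge\mathbb EZ/2]\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$.

*4) Inexact descent:* If $L$ is $\kappa$-smooth and $0<\mu\le1/\kappa$, then

$$L\big(x-\mu(\nabla L(x)+y)\big)\le L(x)-\tfrac\mu2\|\nabla L(x)\|^2+\tfrac\mu2\|y\|^2.\tag{2}$$

### B. System Model

There are $M\ge2$ devices with losses $L_m$ on $\mathbb R^d$, and $L=\frac1M\sum_mL_m$. Each round uses $N$ OFDM symbols with $F$ subcarriers, where $d=NF$.

On each subcarrier, the channels of the $U$ ports form a circularly symmetric Gaussian vector with unit variances. Its covariance is arbitrary, except that some two ports are not perfectly correlated. These vectors are i.i.d. across devices, subcarriers, symbols and rounds. The model of [1] is the case

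$$h_u=\mu_uh_1+\sqrt{1-\mu_u^2}\,h'_u,\qquad \mu_u=J_0\Big(\frac{2\pi(u-1)W}{U-1}\Big),\tag{3}$$

where $W>0$ and $h_1,h_2',\dots,h_U'$ are independent $\mathcal{CN}(0,1)$ variables.

Fix $\tau>0$. In a given symbol, port $u$ has the *mask* $s_u\in\{0,1\}^F$, where $s_{u,f}=1$ if and only if $|h_{u,f}|\ge\tau$. Put $p=\mathbb Es_{u,f}=e^{-\tau^2}$ and $\varrho=p(1-p)$.

Let $s_m^t\in\{0,1\}^d$ concatenate the masks selected by device $m$ in round $t$, and let $g_m^t$ be its mini-batch gradient. With one local step and learning rate $\lambda$, FAir-FL is

$$\theta^{t+1}=\theta^t-\frac\lambda M\sum_m s_m^t\odot g_m^t+w^t.\tag{4}$$

The server keeps the real part of its signal, so $w_j^t=\sqrt{N_0/2}\,z_j^t/\gamma$ with fresh standard normal variables $z_j^t$. The scaling $\gamma$ of each symbol is that of [1]:

$$\gamma^{-2}=\frac{(\beta^t)^2}{P}\max_m\sum_f\frac{s_{m,f}}{|h_{m,u_m,f}|^2}\le\frac{F(\beta^t)^2}{P\tau^2},\qquad\beta^t=\lambda\max_m\|g_m^t\|_\infty.\tag{5}$$

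Here $P$ is the power budget and $u_m$ is the selected port. Performance is measured by

$$R_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(\theta^t)\|^2.$$

A *rule* is any way of selecting the ports. It may use the losses and all past and future randomness. We distinguish three subclasses.

- A *causal* rule uses no randomness beyond the past, the current channels and gradients, and its own coins.
- A *local* rule lets each device use only its own channels and data and the broadcast models.
- A *memoryless* rule applies, in every round, the same function of all current channels and fresh coins.

The two basic rules of [1] are memoryless. The hybrid rule also reads $\beta^t$, and it is memoryless when $N_0=0$.

## III. Port Selection by Vector Balancing

### A. Operational Structure

The score $\|s_u\|_1$, which counts active subcarriers, is the one maximized in [1]. Define

$$a_+=\frac{\mathbb E\max_u\|s_u\|_1}F-p,\qquad a_-=p-\frac{\mathbb E\min_u\|s_u\|_1}F,$$

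$$a=a_++a_-,\qquad q=p+\frac{a_+-a_-}4.$$

We call $a\le1$ the *spread* of the antenna. Note that $3p/4\le q\le1$. Algorithm 1 tries to deliver every coordinate in a fraction $q$ of the rounds.

> **Algorithm 1: Counter rule** (run by each device for each of the $N$ symbol positions)
>
> 1. Set $e\leftarrow0\in\mathbb R^F$ in round 1, and again every $K=\lfloor q/(16\lambda\kappa)\rfloor$ rounds, where $\kappa$ is the smoothness constant.
> 2. Select the first port $u$ minimizing $\sum_f\sinh(ae_f/144)\,s_{u,f}$.
> 3. Transmit on port $u$ as in FAir-FL.
> 4. Update $e\leftarrow e+s_u-q\mathbf 1$.

### B. Convergence Analysis

Let $L(\theta^1)-\inf L\le\Delta$. Given the past, mini-batches are independent across devices and independent of the channels. The assumptions are those of [1].

**(A1)** Each $L_m$ is $\kappa$-smooth.

**(A2)** At every $\theta$, $\mathbb E\|g_m-\nabla L_m(\theta)\|^2\le\sigma^2$.

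**(A3)** At every $\theta$, $\mathbb Eg_m=\nabla L_m(\theta)$.

**(A4)** At every $\theta$, $\frac1M\sum_m\|\nabla L_m(\theta)-\nabla L(\theta)\|^2\le\delta^2$.

**Theorem 1.** *Assume (A1)–(A4), and let $\eta=N_0MdF/(2P\tau^2)$. If $\lambda\kappa\le c\min\{a,1/\eta\}$, Algorithm 1 satisfies*

$$R_T\le C\left[\frac\Delta{\lambda T}+\lambda\kappa\Big(\frac{\sigma^2}M+\eta(\sigma^2+\delta^2)\Big)+\frac{\lambda^2\kappa^2\delta^2}{Ma^2}\right].$$

*Proof:* See Appendix B. ∎

The last term is the cost of truncation. For a fixed port, that cost is of order $\lambda\kappa\delta^2/M$. At the learning rate $T^{-1/2}$ used in [1], the counters reduce it from order $T^{-1/2}$ to order $1/T$.

### C. Optimal Antenna Port Selection

With enough ports, all devices could find identical masks. The lower bound therefore involves the *mismatch*

$$\chi=\frac1F\,\mathbb E\min_{u,u'}\|s_u-s'_{u'}\|_1,$$

where $s'$ denotes the masks of a second device.

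**Lemma 1.** *We have $0<a\le\sqrt{2\ln U/F}$, $\chi>0$, and $\chi\ge2\varrho-4a$. In particular, $\chi\ge\varrho$ when $\ln U\le\varrho^2F/32$. Under (3) with $2\le U\le e^F$, also $a\ge c_W\sqrt{\ln U/F}$, where $c_W>0$ depends only on $W$ and $\tau$.*

*Proof:* See Appendix A. ∎

Let $R_T^{\rm all}$ be the infimum, over $\lambda$ and all rules, of the worst value of $R_T$ among problems with parameters $\kappa,\Delta,\delta$. Define $R_T^{\rm ml}$ likewise for memoryless rules.

**Theorem 2.** *Let $\sigma=N_0=0$, $T\ge2$ and $\phi=\delta^2/(M\kappa\Delta)$. Put*

$$\Phi^{\rm ml}=\min\Big\{1,\ \frac1T+\sqrt{\frac\phi T}\Big\},\qquad\Phi^{\rm all}=\min\Big\{\Phi^{\rm ml},\ \frac1T+\Big(\frac\phi{a^2T^2}\Big)^{1/3}\Big\}.$$

*Then, for $\star\in\{{\rm ml},{\rm all}\}$,*

$$c\chi^2\,\kappa\Delta\,\Phi^\star\le R_T^\star\le C\,\kappa\Delta\,\Phi^\star.$$

*The upper bounds are attained by a fixed port or by Algorithm 1.*

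*Proof:* See Appendix C. ∎

Under (3), with fixed $W$ and $\tau$, with $\ln2\le\ln U\le\varrho^2F/32$, and for large $T$, this reads

$$R_T^{\rm ml}\asymp\Big(\frac{\kappa\Delta\delta^2}{MT}\Big)^{1/2},\qquad R_T^{\rm all}\asymp\Big(\frac F{M\ln U}\Big)^{1/3}\Big(\frac{\kappa\Delta\delta}T\Big)^{2/3}.$$

Thus two ports with counters eventually outperform exponentially many ports without memory. Coordination, knowledge of the data and knowledge of future channels together add only a constant factor.

### D. Cancelling Noise by Port Selection

When noise is present, Theorem 1 still has a term linear in $\lambda$. This term can also be removed if every coordinate carries a signal for the masks to act on.

**(A5)** There are $0<b\le G$ such that $|g_{m,j}|\le G$ and $\mathbb E|g_{m,j}|\ge b$ for all $m$, $j$ and $\theta$.

The lower bound in (A5) is the nondegeneracy condition. It holds, for example, if the entries are bounded and each has sampling variance bounded away from zero.

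**Theorem 3.** *Assume (A1)–(A5), with any $\sigma,N_0\ge0$, and let each device be able to evaluate $\nabla L_m(\theta^t)$. With $\lambda=(T\ln^2T)^{-1/3}$ and $T\ge2$, a causal local rule achieves*

$$R_T\le C'(\ln T/T)^{2/3}.$$

*Proof:* See Appendix D. ∎

The devices use their ports to imprint a small modulation on the broadcast model. From it, each device learns how far noise has displaced the model, and together they steer it back. Full gradients are used only to select ports. The constant grows with $d$ and $M$, so the theorem locates the limit rather than proposing a practical design.

**Theorem 4.** *Let $d\ge2$ and $T\ge2$. The following bounds hold for every $\lambda>0$, on problems with $\sigma=0$ that do not depend on $T$ or $\lambda$.*

*(a) For every $N_0\ge0$, there is a problem satisfying (A1)–(A5) on which every rule has $R_T\ge c'T^{-2/3}$.*

*(b) On the same problem, every memoryless rule and the hybrid rule of [1] have $R_T\ge c'T^{-1/2}$.*

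*(c) If $N_0>0$, there is a problem with bounded gradients, satisfying (A1)–(A4), on which every causal rule has $R_T\ge c'T^{-1/2}$.*

*Proof:* See Appendix E. ∎

## IV. Conclusion

For FAir-FL in the form (4), the exponent $1/2$ cannot be improved with the rules of [1]. Under (A1)–(A4) with receiver noise, no causal rule improves it either. The best exponent becomes exactly $2/3$ in the noiseless case, and in the noisy case under (A5) with full local gradients. Our lower bounds do not cover schemes that change the precoder or the server. Several local steps and temporally correlated fading remain open.

## Appendix A: Useful Lemmas

**Lemma 2.** *For every $x\in\mathbb R^F$,*

$$\mathbb E\min_u\langle x,s_u-q\mathbf 1\rangle\le-\tfrac a4\|x\|_1,\qquad\mathbb E\max_u\langle x,s_u-p\mathbf 1\rangle\le aF\|x\|_\infty.$$

*Proof:* The function $\psi(x)=\mathbb E\max_u\langle x,s_u-p\mathbf 1\rangle$ is convex, positively homogeneous and permutation invariant, with $\psi(\pm\mathbf 1)=Fa_\pm$. The subcarriers are independent and $s_{u,f}-p$ is centered. By Jensen's inequality, setting a coordinate of $x$ to zero cannot increase $\psi$. By convexity, neither can shrinking a coordinate toward zero.

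Split $x=x_+-x_-$ into positive and negative parts. Then $\psi(x)\le\psi(x_+)+\psi(-x_-)\le aF\|x\|_\infty$, which is the second claim.

Averaging over permutations gives $\psi(x)\ge\psi(\pm x_\pm)\ge a_\pm\|x_\pm\|_1$. Hence

$$\psi(x)-(q-p)\langle x,\mathbf 1\rangle\ge\frac{a_+\|x_+\|_1+a_-\|x_-\|_1}2-\frac{a_+-a_-}4\big(\|x_+\|_1-\|x_-\|_1\big)=\frac a4\|x\|_1.$$

Replacing $x$ by $-x$ gives the first claim. ∎

**Lemma 3.** *Let $\mathbb E_t$ denote expectation given the past. Suppose $g^t\in[-G,G]^F$ is conditionally independent of the current channels, with $\mathbb E_t|g_f^t|\ge b$ for all $f$. Let $v^t$ be determined by the past, with $\|v^t\|_\infty\le ab/8$. Put $\vartheta=ab/(144G^2)$ and $e^1=0$. Select the port minimizing $\sum_f\sinh(\vartheta e_f^t)g_f^ts_{u,f}$, and update*

$$e^{t+1}=e^t+s_u\odot g^t-q\,\mathbb E_tg^t-v^t.$$

*Then $\mathbb E\sum_f\cosh(\vartheta e_f^t)\le2F$ for all $t$.*

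*Proof:* Write $\Psi_t=\sum_f\cosh(\vartheta e_f^t)$. Apply Lemma 2 to $x=\sinh(\vartheta e^t)\odot g^t$ and average over $g^t$. Since $|\sinh|\ge\cosh-1$,

$$\mathbb E_t\langle\sinh(\vartheta e^t),e^{t+1}-e^t\rangle\le-\frac{ab}8\|\sinh(\vartheta e^t)\|_1\le-\frac{ab}8(\Psi_t-F).$$

Each coordinate of $e$ changes by at most $3G$. For $|z|\le1/2$, we have $\cosh(y+z)\le(1+z^2)\cosh y+z\sinh y$. As $9\vartheta^2G^2=\vartheta ab/16$,

$$\mathbb E_t\Psi_{t+1}\le\Big(1-\frac{\vartheta ab}{16}\Big)\Psi_t+\frac{\vartheta ab}8F.$$

Induction from $\Psi_1=F$ finishes the proof. ∎

**Lemma 4.** *For i.i.d. integrable real $\xi_1,\dots,\xi_k$, we have $\mathbb E|\sum_i\xi_i|\ge\frac14\sqrt k\,\mathbb E|\xi_1|$.*

*Proof:* Call the left side $S$. Clearly $S\ge\sqrt k\,|\mathbb E\xi_1|$. With independent copies $\xi_i'$, the inequalities of Khintchine, Cauchy–Schwarz and Jensen give

$$2S\ge\mathbb E\Big|\sum_i\epsilon_i(\xi_i-\xi_i')\Big|\ge\sqrt{k/2}\;\mathbb E|\xi_1-\xi_1'|\ge\sqrt{k/2}\;\mathbb E|\xi_1-\mathbb E\xi_1|.$$

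Thus $\sqrt k\,\mathbb E|\xi_1|\le(1+2\sqrt2)S\le4S$. ∎

Set $\alpha_1=1$ and $\alpha_m=-1/(M-1)$ for $m\ge2$. Then $\sum_m\alpha_m=0$, $\sum_m|\alpha_m|=2$ and $\sum_m\alpha_m^2\le2$. Let $\xi^t\in\mathbb R^F$ be the restriction of $\sum_m\alpha_ms_m^t$ to the first OFDM symbol.

**Lemma 5.** *Let $X$ be the sum of $\xi^t$ over $k$ given consecutive rounds. Then*

$$\mathbb E\|X\|_1\ge F\chi\sqrt k/8$$

*for every rule if $k\le k_0:=\max\{1,\varrho^2/(256a^2)\}$, and for every memoryless rule and every $k$.*

*Proof:* Because masks are binary, $\|\xi^t\|_1$ is the average Hamming distance between the mask of device 1 and those of the other devices. So $\mathbb E\|\xi^t\|_1\ge F\chi$. This settles $k=1$. Together with Lemma 4, it also settles the memoryless case.

A *schedule* $\pi$ assigns a port to each device in each of the $k$ rounds. For a fixed schedule, the $f$-th entry of $X$ is a function $X_\pi(\omega_f)$ of the channels $\omega_f$ on subcarrier $f$, and the $\omega_f$ are i.i.d.

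Since $\sum_m\alpha_m=0$, each mask may be centered at $p\mathbf 1$. The maximum on the right of (1) then separates over devices and rounds, and Lemma 2 bounds its expectation by $2kaF$. Every rule produces some schedule, so

$$\mathbb E\|X\|_1\ge\mathbb E\min_\pi\sum_f|X_\pi(\omega_f)|\ge F\min_\pi\mathbb E|X_\pi(\omega_1)|-4kaF.\tag{6}$$

For fixed $\pi$, condition on device 1 and apply Jensen's inequality and Lemma 4. This gives $\mathbb E|X_\pi(\omega_1)|\ge\varrho\sqrt k/2$. If $2\le k\le k_0$, the right side of (6) is therefore at least $F\varrho\sqrt k/4$. Finally, $\chi\le2\varrho$. ∎

*Proof of Lemma 1:* Each score $\|s_u\|_1$ is sub-Gaussian with variance proxy $F/4$, so $a_\pm\le\sqrt{\ln U/(2F)}$. Two imperfectly correlated ports disagree on a subcarrier with some probability $r>0$, and Lemma 4 gives $a\ge r/(4\sqrt F)$.

With positive probability, a subcarrier is active on all ports of one device and on no port of another. Hence $\chi>0$. The second inequality in (6), with $k=1$ and $M=2$, gives $\chi\ge2\varrho-4a$.

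Now consider (3). The case $U=2$ follows from $a\ge r/(4\sqrt F)$. Otherwise, keep the last $U'=\lceil U/2\rceil\ge2$ ports. They satisfy $|\mu_u|\le\sup_{x\ge\pi W}|J_0(x)|<1$. Let $s'$ be a conditionally independent copy of their masks, given the channels of port 1.

The range of a difference of two vectors is at most the sum of their ranges. By symmetry and conditional independence,

$$Fa\ge\mathbb E\max_u\sum_f\epsilon_{u,f}|s_{u,f}-s'_{u,f}|\ge r_W\,\mathbb E\max_u\sum_f\epsilon_{u,f}.$$

Here $r_W>0$ is a lower bound on $\mathbb E|s_{u,f}-s'_{u,f}|$, which exists by continuity in $\mu_u$. The last step uses Jensen's inequality and the fact that the expectation is convex and even in each coefficient.

It remains to bound the maximum of $U'$ independent walks. Take $k=\min\{F,\lfloor\log_2U'\rfloor\}$ disjoint blocks of $\lfloor F/k\rfloor$ steps, and give zero block sums a random sign. With probability at least $1-e^{-1/2}$, some walk other than the first has a plus sign on every block. Select the earliest such walk if there is one, and the first walk otherwise. By Khintchine's inequality, its expected value is at least $c\sqrt{Fk}\ge c\sqrt{F\ln U}$. ∎

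## Appendix B: Proof of Theorem 1

Algorithm 1 is the case $g^t=\mathbf 1$, $v^t=0$ of Lemma 3. The counters of one symbol are exchangeable, so each has second moment at most $V=2(144/a)^2$.

Put $\varepsilon=q/16$, so that $\lambda\kappa K\le\varepsilon$. If the constant $c$ in the theorem is small enough, then

$$K\ge\max\Big\{\frac{\sqrt V}\varepsilon,\ \frac\eta{\varepsilon^2},\ \frac\varepsilon{2\lambda\kappa}\Big\}.\tag{7}$$

Consider the epoch between two resets, with iterates $x=x_0,\dots,x_K$, and condition on its past. Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$, $A=\|\nabla L(x)\|$ and $D=\max_{r\le K}\|x_r-x\|_{L^2}$.

Since $\sum_{l<r}s_m^l=qr\mathbf 1+e_m^r$, the update (4) gives $x_r-x=-\lambda qr\nabla L(x)-y_r$, where

$$y_r=\frac\lambda M\sum_me_m^r\odot\nabla L_m(x)+\frac\lambda M\sum_{l<r}\sum_ms_m^l\odot\big(\nabla L_m(x_l)-\nabla L_m(x)\big)+Z_r.$$

Here $Z_r$ collects the mini-batch and receiver noise. We bound the three terms in $L^2$.

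First, the counters are i.i.d. across devices and independent of $x$. The deviations $\nabla L_m(x)-\nabla L(x)$ sum to zero, so the common mean of the counters cancels against them. By (A4), the first term has norm at most $\lambda\sqrt V(A+\delta/\sqrt M)$.

Second, by (A1), the middle term has norm at most $\lambda\kappa KD$.

Third, $Z_r$ is a martingale, because the masks ignore the data. By (5) and $(\beta^l)^2\le\lambda^2\sum_m\|g_m^l\|^2$,

$$\mathbb E\|w^l\|^2\le\lambda^2\eta\big(\sigma^2+\delta^2+\mathbb E\|\nabla L(x_l)\|^2\big).$$

Hence $\|Z_r\|_{L^2}\le\lambda\sqrt K\big(\Sigma+\sqrt\eta(A+\kappa D)\big)$, where $\Sigma^2=\sigma^2/M+\eta(\sigma^2+\delta^2)$.

Let $\Xi=\sqrt V\delta/(K\sqrt M)+\Sigma/\sqrt K$. By (7), the three bounds give

$$\|y_r\|_{L^2}\le\lambda K(2\varepsilon A+2\kappa D+\Xi).$$

Also $D\le\lambda KA+\max_r\|y_r\|_{L^2}$. Since $\lambda\kappa K\le\varepsilon\le1/16$, we obtain

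$$\kappa D\le3\varepsilon A+\Xi/2,\qquad\|y_K\|_{L^2}\le\lambda K(8\varepsilon A+2\Xi).$$

In particular, $\mathbb E\|\nabla L(x_r)\|^2\le3A^2+\Xi^2$ throughout the epoch. Applying (2) with $\mu=\lambda qK$ and $y=y_K/\mu$ gives

$$\mathbb EL(x_K)\le L(x)-\frac\mu4A^2+\frac{4\mu}{q^2}\Xi^2.$$

If $T\ge K$, summing over $\lceil T/K\rceil\le2T/K$ epochs gives $R_T\le12\Delta/(\lambda qT)+C\Xi^2$. If $T<K$, the same bound follows from $A^2\le2\kappa\Delta\le2\Delta/(\lambda T)$. Finally, (7) gives

$$\Xi^2\le C\Big(\frac{\lambda^2\kappa^2\delta^2}{Ma^2}+\lambda\kappa\Sigma^2\Big).\qquad∎$$

## Appendix C: Proof of Theorem 2

Put $x=\lambda\kappa$.

*Upper bounds.* Letting $\lambda\to0$ gives the bound $2\kappa\Delta$. For a fixed port, the step in (4) has mean $-\lambda p\nabla L$ and second moment at most $\lambda^2(p\|\nabla L\|^2+\delta^2/M)$. For $x\le1$, smoothness and telescoping give

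$$R_T\le C\kappa\Delta\Big(\frac1{xT}+\phi x\Big).$$

Choosing $x=\min\{1,(\phi T)^{-1/2}\}$ proves the memoryless bound.

The cube root in $\Phi^{\rm all}$ is smaller than $\sqrt{\phi/T}$ only if $\phi T>a^{-4}$. In that case $x=c(a^2/(\phi T))^{1/3}\le ca$ is admissible in Theorem 1 and gives the required bound.

*Lower bound for slow progress.* Let every loss be $\mu\theta_1^2/2$, with $L(\theta^1)=\Delta$. For $\mu=\kappa$, the first iterate alone gives $R_T\ge2\kappa\Delta/T$. For $\mu=\min\{\kappa,1/(2\lambda T)\}$, any masks leave $|\theta_1^t|\ge|\theta_1^1|/2$ for $t\le T$, so $R_T\ge\mu\Delta/2$. The worst case therefore satisfies

$$\frac{R_T}{\kappa\Delta}\ge\max\Big\{\frac2T,\ \min\Big\{\frac12,\frac1{4xT}\Big\}\Big\}.\tag{8}$$

This suffices if $xT<2$, so assume $xT\ge2$.

*Lower bound for erasures.* Take $\theta^1=0$ and

$$L_m(\theta)=\sum_{f\le F}\Big(\frac\kappa2\theta_f^2+MB\alpha_m\theta_f\Big),\qquad B^2=\frac{\delta^2}{2MF}.$$

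Assumptions (A1)–(A4) hold. On the first $F$ coordinates,

$$\theta^{t+1}=\theta^t-x\,\bar s^t\odot\theta^t-\lambda B\xi^t.$$

Write $\ell_t=\|\nabla L(\theta^t)\|_1=\kappa\|\theta^t\|_1$. Summing over $k$ rounds gives

$$xB\Big\|\sum_{r=t}^{t+k-1}\xi^r\Big\|_1\le\ell_t+\ell_{t+k}+x\sum_{r=t}^{t+k-1}\ell_r.\tag{9}$$

Let $k\le T/2$ be admissible in Lemma 5. Sum (9) over $t\le T-k$, and use $\sum_{t\le T}\mathbb E\ell_t\le T\sqrt{FR_T}$. This yields

$$R_T\ge\frac{\chi^2\delta^2}{512M}\cdot\frac{x^2k}{(2+xk)^2}.$$

For a general rule, choose $k=\max\{1,\lfloor\min\{k_0,1/x\}\rfloor\}$, which is at most $T/2$. Then

$$\frac{R_T}{\kappa\Delta}\ge c\chi^2\phi\min\{1,\ x,\ x^2/a^2\}.\tag{10}$$

For a memoryless rule, omit $k_0$. The term $x^2/a^2$ then disappears.

It remains to combine (8) and (10), according to which term attains the minimum:

$$\frac1T+\phi\ge\sqrt{\frac\phi T},\qquad\frac1{xT}+\phi x\ge\sqrt{\frac\phi T},\qquad\frac1{xT}+\frac{\phi x^2}{a^2}\ge\Big(\frac\phi{a^2T^2}\Big)^{1/3}.$$

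Together with the term $2/T$ in (8), these give both lower bounds. ∎

## Appendix D: Proof of Theorem 3

Since $R_T\le dG^2$, we may assume that $T$ is large.

Device $m$ runs the rule of Lemma 3 on each symbol. It uses its mini-batch gradient, the mean $\mathbb E_tg_m^t=\nabla L_m(\theta^t)$, and a command $v_m^t$ specified below. Put $v_0=ab/8$ and

$$\Gamma_m^t=q\sum_{r<t}\nabla L_m(\theta^r),\qquad Y^t=\frac{\theta^1-\theta^t}\lambda,\qquad n^t=Y^t-\bar\Gamma^t.$$

Device $m$ knows $\Gamma_m^t$ and $Y^t$. The aim is to keep the unknown displacement $n^t$ small. By (4),

$$n^t=\sum_{r<t}\bar v^r+\omega^t,\qquad\omega^t=\bar e^t-\frac1\lambda\sum_{r<t}w^r.\tag{11}$$

*The commands.* Let $k\ge\ln T$ be an integer to be chosen, and let $\Lambda=2v_0k$. Divide time into blocks of $3k$ rounds. In a block starting at round $t$, device $m$ acts as follows, with all operations taken entrywise.

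1. For $k$ rounds, it uses $v_m=\varphi_m:=v_0\,\mathrm{frac}\big(\Gamma_m^t/(M\Lambda)\big)$, where $\mathrm{frac}$ is the fractional part.
2. For the next $k$ rounds, it uses $v_m=-\varphi_m$.
3. It computes $Q=2Y^{t+k}-Y^t-Y^{t+2k}$, and reduces $Y^t-MQ$ modulo $\Lambda$ to $\hat n\in[-\Lambda/2,\Lambda/2)^d$. For the last $k$ rounds, it uses $v_m=-\hat n/k$.

All devices obtain the same $\hat n$. Every command is determined by the past and bounded by $v_0$, so Lemma 3 applies.

*A good event.* By Lemma 3 and a union bound, all entries of all $e_m^t$ with $t\le T$ are at most $C'\ln T$ in magnitude, except with probability $1/T$. By (5), each $w_j^t/\lambda$ is conditionally centered Gaussian with variance at most $N_0FG^2/(2P\tau^2)$.

Apply the sub-Gaussian martingale tail bound to all coordinates and time windows. With probability at least $1-2/T$, every entry of $\omega^t$ and of $\lambda^{-1}\sum_{r<t}w^r$ changes by at most

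$$\varepsilon:=C'\sqrt{k\ln T}$$

over every window of at most $k$ rounds. This constant does not depend on $k$. We can therefore choose $k=O(\ln T)$ so that

$$(6M+3)\varepsilon<v_0k=\Lambda/2.\tag{12}$$

We work on this event.

*The displacement stays small.* We show by induction that $\|n^t\|_\infty\le(3M+3)\varepsilon$ at the start of every block. Initially $n^1=0$.

The contribution of $\bar\Gamma$ to $Q$ is

$$q\sum_{l=0}^{k-1}\big(\nabla L(\theta^{t+l})-\nabla L(\theta^{t+k+l})\big).$$

Its entries are at most $k\kappa\lambda\sqrt d\,(Gk+\varepsilon)$ in magnitude, which is below $\varepsilon$ for large $T$. By (11), the commands contribute $2k\bar\varphi$, and $\omega$ contributes at most $2\varepsilon$. So $\|Q-2k\bar\varphi\|_\infty\le3\varepsilon$. Moreover,

$$2kM\bar\varphi=\Lambda\sum_m\mathrm{frac}\Big(\frac{\Gamma_m^t}{M\Lambda}\Big)\equiv\bar\Gamma^t\pmod\Lambda.$$

Thus $Y^t-MQ$ is congruent to $n^t$ plus an error of at most $3M\varepsilon$ per entry. By (12), no wraparound occurs, and $\|\hat n-n^t\|_\infty\le3M\varepsilon$.

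The commands of the first two phases cancel. Hence

$$\|n^{t+3k}\|_\infty\le\|n^t-\hat n\|_\infty+3\varepsilon\le(3M+3)\varepsilon,$$

which closes the induction. Within a block, the accumulated command is at most $v_0k$ per entry. So $\|n^t\|_\infty\le\Lambda=O(\ln T)$ for all $t\le T$.

*Descent.* The point $x^t=\theta^t+\lambda n^t=\theta^1-\lambda\bar\Gamma^t$ obeys $x^{t+1}=x^t-\lambda q\nabla L(\theta^t)$. Also $\|\nabla L(\theta^t)-\nabla L(x^t)\|\le\kappa\lambda\sqrt d\,\Lambda$. Telescoping (2) gives

$$\frac1T\sum_{t\le T}\|\nabla L(\theta^t)\|^2\le\frac{4\Delta}{\lambda qT}+4\kappa^2\lambda^2d\Lambda^2\le C'(\ln T/T)^{2/3}.$$

The complement of the good event adds at most $2dG^2/T$ to $R_T$. ∎

## Appendix E: Proof of Theorem 4

Let $H$ be the Huber function, with $H'(y)=\max\{-1,\min\{1,y\}\}$. For (a) and (b), start at $\theta_1^1=2$ and take

$$L_m(\theta)=H(\theta_1)+2M\alpha_m\theta_1+3M\alpha_m\sum_{j\ge2}\theta_j.\tag{13}$$

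Every gradient entry has magnitude in $[1,3M]$, so (A1)–(A5) hold. For (c), delete the term $2M\alpha_m\theta_1$. In both problems, $L=H(\theta_1)$, and $\beta^t=3M\lambda$ is constant.

Write $y_t=\theta_1^t$ and $w_1^t=\lambda\nu_tz_1^t$. By (5), $0\le\nu_t\le C'$. Then

$$y_{t+1}=y_t-\lambda\bar s_1^tH'(y_t)-\lambda\zeta_t,\tag{14}$$

where $\bar s_1^t$ is the first entry of the average mask. In (13), $\zeta_t=2M\xi_1^t-\nu_tz_1^t$. In the problem for (c), $\zeta_t=-\nu_tz_1^t$.

Each step has size at most $C'\lambda(1+|z_1^t|)$. By Markov's inequality, with probability at least $1/2$ we have $y_t\ge1$ for all $t\le1+c'/\lambda$. So, in both problems and for every rule,

$$R_T\ge c'\min\{1,1/(\lambda T)\}.\tag{15}$$

*Part (a).* Consider the event that coordinate 1 is active on every port of device 1, inactive on every port of the other devices, and $z_1^t\le0$. Its probability $r>0$ does not depend on the rule. On this event, $\zeta_t\ge2M$ and $|y_{t+1}-y_t|\ge2\lambda$. Hence $H'(y_t)^2+H'(y_{t+1})^2\ge\min\{1,\lambda^2\}$, and

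$$R_T\ge c'\min\{1,\lambda^2\}.\tag{16}$$

Combining (15) and (16) proves (a).

*Part (b).* By (15) and (16), we may assume $2/T\le\lambda\le1$. Put $k=\lfloor1/\lambda\rfloor$ and $X_t=\sum_{l=t}^{t+k-1}\zeta_l$. Then

$$\min\{1,\lambda|X_t|\}\le|H'(y_t)|+|H'(y_{t+k})|+\lambda\sum_{l=t}^{t+k-1}|H'(y_l)|.\tag{17}$$

This is immediate if $|y_t|\ge1$ or $|y_{t+k}|\ge1$. Otherwise, it follows by summing (14).

Since $\beta^t$ is constant, the hybrid rule is memoryless on this problem. For any memoryless rule, the $\zeta_t$ are i.i.d., with $\mathbb E|\zeta_t|\ge r$ and $\mathbb E\zeta_t^2\le C'$. Lemma 4 gives $\mathbb E|X_t|\ge r\sqrt k/4$. Therefore

$$\mathbb EX_t^2\le C'k+(\mathbb EX_t)^2\le C'(\mathbb E|X_t|)^2,$$

and the Paley–Zygmund inequality gives

$$\Pr\big[|X_t|\ge c'\sqrt k\big]\ge c'.\tag{18}$$

The left side of (17) thus has mean at least $c'\sqrt\lambda$. Summing over $t\le T-k$ gives $c'\sqrt\lambda\,T/2\le3T\sqrt{R_T}$, so $R_T\ge c'\lambda$. With (15), this proves (b).

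*Part (c).* For a large enough constant $C'$, there is a positive probability that all ports of device 1 have $\tau\le|h|\le C'$ on coordinate 1. On that event, (5) gives $\nu_t\ge c'$, whichever ports are selected.

For a causal rule, $z_1^t$ is independent of the past and of the current channels and ports. If $\lambda>1$, then $y_{t+1}$ is, with constant probability, conditionally Gaussian with standard deviation at least $c'$. Hence $R_T\ge c'$. If $\lambda<2/T$, use (15).

In the remaining range, $X_t$ is a sum of $k$ conditionally Gaussian martingale differences with bounded variances. So $\mathbb EX_t^2\ge c'k$ and $\mathbb EX_t^4\le C'k^2$. The Paley–Zygmund inequality applied to $X_t^2$ gives (18), and the proof ends as in (b). ∎
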